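\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs,tabularx,cite,fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{suptheorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\defn{\coloneqq}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Im{\mathsf{Im}}
\def\Lmax{L_{\mathsf{max}}}
\def\Mmax{M_{\mathsf{max}}}
\def\ebar{\overline{\varepsilon}}
\def\dbm{\bm{d}}
\def\rbm{\bm{r}}
\def\ubm{\bm{u}}
\def\vbm{\bm{v}}
\def\wbm{\bm{w}}
\def\xbm{\bm{x}}
\def\zbm{\bm{z}}
\def\Dsf{\mathsf{D}}
\def\Gsf{\mathsf{G}}
\def\Tsf{\mathsf{T}}

\title{A Short Convergence Proof for\\Block Coordinate Plug-and-Play Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

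\maketitle

\begin{abstract}
Block-coordinate plug-and-play (BC-PnP) is a method for blind inverse problems that regularizes each group of unknowns with its own denoiser. Gan et al.\ proved stationarity bounds for it with \emph{nonconvex} data-fidelity terms and \emph{approximate}, possibly \emph{expansive}, minimum mean-squared error (MMSE) denoisers. We give a short, self-contained proof of their sequential and random convergence theorems, with the same assumptions and the same range of step-sizes. The proof compares a BC-PnP update with an ordinary gradient step on the implicit objective. This gives one inequality, valid for any order of the blocks, from which each theorem follows in a few lines. The proximal property of the MMSE denoiser is obtained from Jensen's inequality. The argument needs no auxiliary sequence of exact iterates, no Jacobian of the denoiser, and no martingale theory.
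\end{abstract}

\section{Introduction}

In a \emph{blind inverse problem}, an image has to be recovered together with unknown parameters of the instrument that measured it, such as a blur kernel or coil sensitivities. \emph{Plug-and-play (PnP)} methods~\cite{Venkatakrishnan2013,Kamilov2023} supply prior information through denoisers. The \emph{block-coordinate PnP (BC-PnP)} method of Gan, Shoushtari, Hu, Liu, An, and Kamilov~\cite{Gan2023} treats the image and the parameters as separate blocks, each with a denoiser. Their main result is that a squared measure of stationarity for an implicit objective $f$, averaged over $t$ steps, is at most $O(1/t)$ plus a multiple of the mean squared error of the denoisers. They prove this for sequential and for random selection of the blocks.

The proof in~\cite{Gan2023} first shows that $f$ decreases up to an error, which controls the lengths of the steps. A second argument converts short steps into a small gradient. It introduces the points that exact denoisers would have produced, stacks their optimality conditions over an epoch, and transfers the resulting bound back to the actual iterates. In this paper, we obtain the gradient from the descent argument itself. At the \emph{old} iterate, the proximal objective solved by the exact denoiser has the same block gradient as $f$. Its minimum is no larger than its value after one gradient step, so the squared block gradient of $f$ appears directly in the decrease. The denoiser error enters once, and the proofs of the theorems only have to add up the resulting inequality.

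The supplementary material contains the complete proofs.

\section{Background}

\textbf{MMSE denoisers.} Gribonval~\cite{Gribonval2011} showed that the MMSE denoiser for Gaussian noise is the proximal operator of an explicit regularizer, and Xu et al.~\cite{Xu2020} used this to analyze PnP. The derivation in~\cite{Xu2020,Gan2023} combines Tweedie's formula, positive definiteness of the Jacobian, and a study of the proximal objective along lines. Other derivations use convexity of a log-Laplace transform~\cite{GribonvalNikolova2021,Darbon2021,Hurault2026}. Starting from the proximal property, Pritchard and Parhi~\cite{Pritchard2025} identified the regularizer as an upper Moreau envelope. Our inequality~\eqref{Eq:Envelope} is a form of their identity, and we reach it by the Jensen bound familiar from variational inference.

\medskip\noindent
\textbf{Inexact PnP.} For one block, Xu, Li, and Tang~\cite{XuLiTang2026a,XuLiTang2026b} prove bounds of the same type as~\cite{Gan2023} for mismatched proximal denoisers. Like~\cite{Gan2023}, they follow the two-part pattern of~\cite{Bolte2014}, with a descent estimate and a separate estimate of the optimality residual. For the latter, they bound the squared gradient of the proximal objective by its optimality gap at the \emph{new} iterate. We use the same elementary bound at the old iterate, where it merges with the descent estimate.

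\medskip\noindent
\textbf{Block methods.} Other block PnP analyses concern nonexpansive or averaged denoisers~\cite{Sun2019,Desainte2026} or gradient-step denoisers~\cite{Huang2024,Porta2026}. The only earlier proof we know of the two theorems below is the one in~\cite{Gan2023}. Our optimization tools are classical. Comparing a minimizer with a gradient step, and moving block gradients to a common point by Lipschitz continuity, are both used by Beck and Tetruashvili~\cite{Beck2013}. Averaging over a random block is as in Nesterov~\cite{Nesterov2012}. Surrogates tangent to the objective are the basis of majorization-minimization~\cite{Mairal2015}.

\medskip\noindent
\textbf{Our contributions.} \textbf{\emph{(1)}} We derive both theorems of~\cite{Gan2023} from the single inequality~\eqref{Eq:Key}, which we prove from the definition of the MMSE denoiser. Table~\ref{Tab:Comparison} lists the steps that this replaces. \textbf{\emph{(2)}} With no further work, the proof covers reshuffled epochs and bounds $\nabla f$ itself under random selection.

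\section{Block Coordinate Plug-and-Play Method}

We keep the setting and notation of~\cite{Gan2023}. A vector $\xbm \in \R^n$ is split into blocks $\xbm_i \in \R^{n_i}$, $1 \leq i \leq b$. We write $\nabla_i$ for the gradient in block $i$ and $\|\cdot\|$ for the Euclidean norm. The method takes a data-fidelity term $g$, denoisers $\Dsf_{\sigma_i} : \R^{n_i} \to \R^{n_i}$, a step-size $\gamma > 0$, and any starting point $\xbm^0 \in \R^n$. At iteration $k \geq 1$, it selects a block $i_k$ and sets
\begin{equation}
\label{Eq:Update}
\xbm_i^k =
\begin{cases}
\Dsf_{\sigma_i}(\zbm_i^k) & \text{if } i = i_k,\\
\xbm_i^{k-1} & \text{if } i \neq i_k,
\end{cases}
\qquad\text{where}\qquad
\zbm_i^k \defn \xbm_i^{k-1} - \gamma \nabla_i g(\xbm^{k-1}).
\end{equation}
Thus block $i_k$ moves by $-\gamma \Gsf_{i_k}(\xbm^{k-1})$, where the residual $\Gsf = (\Gsf_1, \dots, \Gsf_b)$ is
\begin{equation*}
\Gsf_i(\xbm) \defn \frac{1}{\gamma}\big(\xbm_i - \Dsf_{\sigma_i}(\xbm_i - \gamma \nabla_i g(\xbm))\big).
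\end{equation*}
The \emph{sequential} rule runs through $1, \dots, b$ repeatedly. The \emph{random} rule draws the $i_k$ independently and uniformly from $\{1, \dots, b\}$.

Each $\Dsf_{\sigma_i}$ approximates the MMSE denoiser for a prior $p_{\xbm_i}$ and independent Gaussian noise,
\begin{equation*}
\Dsf_{\sigma_i}^\ast(\zbm) \defn \E[\xbm_i \,|\, \zbm_i = \zbm], \qquad \zbm_i = \xbm_i + \bm{n}_i, \quad \xbm_i \sim p_{\xbm_i}, \quad \bm{n}_i \sim \mathcal{N}(\bm{0}, \sigma_i^2 \mathbf{I}), \quad \sigma_i > 0.
\end{equation*}
Let $p_{\zbm_i}$ be the density of $\zbm_i$, and put $h_{\sigma_i} \defn -\log p_{\zbm_i}$.

\section{Convergence Analysis of BC-PnP}

We first recall the five assumptions of~\cite{Gan2023} and then state the two theorems.

\begin{assumption}
\label{As:Prior}
Under the prior, the blocks are independent, and no $p_{\xbm_i}$ is concentrated on an affine hyperplane of $\R^{n_i}$.
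\end{assumption}

This makes $\Dsf_{\sigma_i}^\ast$ injective (Lemma~\ref{Lem:MMSE}). One can therefore define the implicit regularizer of block $i$ by
\begin{equation}
\label{Eq:Reg}
\gamma h_i(\ubm) \defn \sigma_i^2 h_{\sigma_i}(\wbm) - \tfrac{1}{2}\|\ubm - \wbm\|^2 \quad\text{if } \ubm = \Dsf_{\sigma_i}^\ast(\wbm),
\end{equation}
with $h_i \defn +\infty$ outside the range $\Im(\Dsf_{\sigma_i}^\ast)$. The objective is $f \defn g + h$, where $h(\xbm) \defn \sum_i h_i(\xbm_i)$.

\begin{assumption}
\label{As:Data}
The gradient $\nabla g$ exists and is $L$-Lipschitz on $\R^n$. With the other blocks held fixed, $\nabla_i g$ is $L_i$-Lipschitz in block $i$.
\end{assumption}

We write $\Lmax \defn \max_i L_i$. The function $g$ may be nonconvex.

\begin{assumption}
\label{As:Bounded}
Both $g$ and $h$ have finite lower bounds on $\R^n$.
\end{assumption}

We fix a finite $f^\ast$ with $f \geq f^\ast$ everywhere.

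\begin{assumption}
\label{As:Inexact}
There are numbers $\varepsilon_k \geq 0$ such that $\|\Dsf_{\sigma_i}(\zbm_i^k) - \Dsf_{\sigma_i}^\ast(\zbm_i^k)\| \leq \varepsilon_k$ for all $i$ and $k$.
\end{assumption}

We put $\varepsilon \defn \sup_k \varepsilon_k$ and $\ebar_t^2 \defn (\varepsilon_1^2 + \dots + \varepsilon_t^2)/t$. Nothing else is required of $\Dsf_{\sigma_i}$.

\begin{assumption}
\label{As:Smooth}
On the set of points at distance at most $\varepsilon$ from some point of $\Im(\Dsf_{\sigma_i}^\ast)$, the function $h_i$ is differentiable and $\nabla h_i$ is $M_i$-Lipschitz.
\end{assumption}

As usual, a function is finite near any point at which it is differentiable. We use Assumption~\ref{As:Smooth} only on $\Im(\Dsf_{\sigma_i}^\ast)$ itself, and we write $\Mmax \defn \max_i M_i$.

The first theorem concerns the gradient at the end of each epoch of the sequential rule.

\begin{theorem}[{\cite[Theorem~1]{Gan2023}}]
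\label{Thm:Seq}
Let Assumptions~\ref{As:Prior}--\ref{As:Smooth} hold and let $0 < \gamma < 1/\Lmax$. There are constants $C_1, C_2 > 0$ such that, under the sequential rule, for all $t \geq 1$,
\begin{equation*}
\min_{1 \leq j \leq t} \|\nabla f(\xbm^{jb})\|^2 \leq \frac{1}{t}\sum_{j=1}^t \|\nabla f(\xbm^{jb})\|^2 \leq \frac{C_1}{t}\big(f(\xbm^0) - f^\ast\big) + C_2\, \ebar_{tb}^2 .
\end{equation*}
If $\sum_k \varepsilon_k^2 < \infty$, then $\nabla f(\xbm^{tb}) \to \bm{0}$ as $t \to \infty$.
\end{theorem}

The second concerns the residual under the random rule.

\begin{theorem}[{\cite[Theorem~2]{Gan2023}}]
\label{Thm:Rand}
Let Assumptions~\ref{As:Prior}--\ref{As:Smooth} hold and let $0 < \gamma < 1/\Lmax$. There are constants $D_1, D_2 > 0$ such that, under the random rule, for all $t \geq 1$,
\begin{equation*}
\min_{1 \leq k \leq t} \E\|\Gsf(\xbm^{k-1})\|^2 \leq \frac{1}{t}\sum_{k=1}^t \E\|\Gsf(\xbm^{k-1})\|^2 \leq \frac{D_1}{t}\big(f(\xbm^0) - f^\ast\big) + D_2\, \ebar_t^2 .
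\end{equation*}
If $\sum_k \varepsilon_k^2 < \infty$, then $\Gsf(\xbm^t) \to \bm{0}$ almost surely as $t \to \infty$.
\end{theorem}

Both theorems come from one estimate. Put
\begin{equation*}
\lambda \defn \frac{1}{\gamma} + \Mmax \qquad\text{and}\qquad \mu \defn \frac{1}{\gamma} - \Lmax > 0 .
\end{equation*}
Lemma~\ref{Lem:Key} shows that, however the blocks are selected, every iteration satisfies
\begin{equation}
\label{Eq:Key}
P_k \defn \frac{1}{2\lambda}\|\nabla_{i_k} f(\xbm^{k-1})\|^2 + \frac{\mu}{2}\|\xbm^k - \xbm^{k-1}\|^2 \;\leq\; f(\xbm^{k-1}) - f(\xbm^k) + \frac{\lambda}{2}\varepsilon_k^2 .
\end{equation}
Without the gradient term, this is Lemma~2 of~\cite{Gan2023}. The gradient term is the usual guaranteed decrease for a gradient step of size $1/\lambda$, and it takes the place of the separate analysis of optimality conditions. Summing~\eqref{Eq:Key} and using $f \geq f^\ast$ gives
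\begin{equation}
\label{Eq:Sum}
\sum_{k=1}^t P_k \leq f(\xbm^0) - f^\ast + \frac{\lambda}{2}\sum_{k=1}^t \varepsilon_k^2, \qquad t \geq 1 .
\end{equation}
For each theorem, it remains to bound its measure of stationarity by the $P_k$.

\begin{table}[t]
\centering\small
\caption{Steps of the proof in~\cite{Gan2023} and their counterparts here. The one added step is Lemma~\ref{Lem:MMSE}(b). It also shows that $f(\xbm^0)$ is finite for every $\xbm^0$, which~\cite{Gan2023} leaves implicit.}
\label{Tab:Comparison}
\medskip
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Step & Proof in~\cite{Gan2023} & This proof\\
\midrule
Proximal property & Tweedie's formula, positive definite Jacobian, derivatives along lines & Jensen's inequality\\
\addlinespace
Descent & One lemma for an update and one for an epoch & Inequality~\eqref{Eq:Key}\\
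\addlinespace
Gradient bound & Auxiliary exact iterates, stacked optimality conditions, transfer to the true iterates & Gradient term of~\eqref{Eq:Key} and one Lipschitz estimate\\
\addlinespace
Almost sure limit & Supermartingale convergence theorem & Monotone convergence\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}

Up to a term quadratic in the denoiser error, a BC-PnP update has the descent guarantee of a block gradient step on the implicit objective. The convergence theorems of~\cite{Gan2023} then follow as they do for smooth coordinate descent. The only facts used about the exact denoiser are that it minimizes a proximal objective and that this objective is smooth.

\section*{Limitations}

This paper simplifies a proof and inherits the hypotheses of the theorems, two of which are restrictive. Assumption~\ref{As:Data} is global, whereas a bilinear least-squares term generally has a Lipschitz gradient only on bounded sets. Assumption~\ref{As:Smooth} forces the exact denoisers to be onto, by Lemma~\ref{Lem:MMSE}(b). It therefore excludes priors supported in a half-space, whose posterior means stay in that half-space. Finally, the shortest argument gives a constant $C_1$ that depends on $\Mmax$, while the one computed in~\cite{Gan2023} does not. The remark in Section~\ref{Sec:Lemmas} removes this dependence.

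\newpage
\appendix

\noindent{\Large\textbf{Supplementary Material}}

\medskip\noindent
Sections~\ref{Sec:Seq} and~\ref{Sec:Rand} deduce the theorems from~\eqref{Eq:Sum}. Section~\ref{Sec:Lemmas} proves the inequality~\eqref{Eq:Key} behind it. Section~\ref{Sec:Background} proves the facts about smooth functions and MMSE denoisers used there.

\section{Proof of Theorem~\ref{Thm:Seq}}
\label{Sec:Seq}

\begin{suptheorem}
Theorem~\ref{Thm:Seq} holds with $C_1 = 4\max\{\lambda,\, b(L+\Mmax)^2/\mu\}$ and $C_2 = b\lambda C_1/2$.
\end{suptheorem}

\begin{proof}
Each block is updated exactly once in the epoch $K_j \defn \{(j-1)b+1, \dots, jb\}$. The steps of the epoch are thus orthogonal, so $\|\xbm^{jb} - \xbm^{k-1}\|^2 \leq \sum_{l \in K_j}\|\xbm^l - \xbm^{l-1}\|^2$ for $k \in K_j$. Since $\nabla f$ is $(L+\Mmax)$-Lipschitz by Lemma~\ref{Lem:Key},
\begin{align*}
\|\nabla f(\xbm^{jb})\|^2 = \sum_{k \in K_j}\|\nabla_{i_k} f(\xbm^{jb})\|^2
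&\leq \sum_{k \in K_j}\Big(2\|\nabla_{i_k} f(\xbm^{k-1})\|^2 + 2(L+\Mmax)^2\|\xbm^{jb} - \xbm^{k-1}\|^2\Big)\\
&\leq C_1 \sum_{k \in K_j} P_k .
\end{align*}
Sum over $j \leq t$, apply~\eqref{Eq:Sum} to the first $tb$ iterations, and divide by $t$. This is the stated bound, as a minimum is at most an average. If $\sum_k \varepsilon_k^2 < \infty$, the same summation gives $\sum_j \|\nabla f(\xbm^{jb})\|^2 < \infty$, so the terms tend to zero.
\end{proof}

The order within an epoch played no role, so the theorem also holds for reshuffled epochs.

\section{Proof of Theorem~\ref{Thm:Rand}}
\label{Sec:Rand}

\begin{suptheorem}
Theorem~\ref{Thm:Rand} holds with $D_1 = 2b/(\mu\gamma^2)$ and $D_2 = \lambda D_1/2$.
\end{suptheorem}

\begin{proof}
The index $i_k$ is uniform and independent of $\xbm^{k-1}$. Hence
\begin{equation*}
\E\|\Gsf(\xbm^{k-1})\|^2 = b\,\E\|\Gsf_{i_k}(\xbm^{k-1})\|^2 = \frac{b}{\gamma^2}\,\E\|\xbm^k - \xbm^{k-1}\|^2 \leq D_1\, \E[P_k] .
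\end{equation*}
Sum over $k \leq t$, take expectations in~\eqref{Eq:Sum}, and divide by $t$. If $\sum_k \varepsilon_k^2 < \infty$, then $\sum_k \|\Gsf(\xbm^{k-1})\|^2$ has finite expectation by monotone convergence. Almost surely, this series is therefore finite and its terms tend to zero.
\end{proof}

These are the constants found in~\cite{Gan2023}. Since also $\E\|\nabla f(\xbm^{k-1})\|^2 = b\,\E\|\nabla_{i_k} f(\xbm^{k-1})\|^2 \leq 2b\lambda\,\E[P_k]$, the theorem remains true for $\nabla f$ in place of $\Gsf$, with $D_1 = 2b\lambda$ and $D_2 = b\lambda^2$.

\section{A useful technical lemma}
\label{Sec:Lemmas}

\begin{lemma}
\label{Lem:Key}
Under Assumptions~\ref{As:Prior}--\ref{As:Smooth}, $f$ is finite and has an $(L+\Mmax)$-Lipschitz gradient on $\R^n$. Every update~\eqref{Eq:Update} satisfies~\eqref{Eq:Key}, whichever block is selected.
\end{lemma}

\begin{proof}
By Lemma~\ref{Lem:MMSE}(b), each $h_i$ has an $\Mmax$-Lipschitz gradient on all of $\R^{n_i}$. The same then holds for the separable sum $h$ on $\R^n$, which proves the first claim.

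Write $i = i_k$, $\ubm = \xbm_i^{k-1}$, and $\ubm^+ = \xbm_i^k$, and let
\begin{equation*}
\varphi(\vbm) \defn h_i(\vbm) + \frac{1}{2\gamma}\|\vbm - \zbm_i^k\|^2 .
\end{equation*}
This function has a $\lambda$-Lipschitz gradient, and $\ubm^\ast \defn \Dsf_{\sigma_i}^\ast(\zbm_i^k)$ minimizes it by Lemma~\ref{Lem:MMSE}(a). Because $\ubm - \zbm_i^k = \gamma\nabla_i g(\xbm^{k-1})$, we have $\nabla\varphi(\ubm) = \nabla_i f(\xbm^{k-1})$. Comparing the minimizer with a gradient step from $\ubm$ gives
\begin{equation}
\label{Eq:Compare}
\varphi(\ubm^+) - \frac{\lambda}{2}\varepsilon_k^2 \;\leq\; \varphi(\ubm^\ast) \;\leq\; \varphi\Big(\ubm - \frac{1}{\lambda}\nabla\varphi(\ubm)\Big) \;\leq\; \varphi(\ubm) - \frac{1}{2\lambda}\|\nabla_i f(\xbm^{k-1})\|^2 .
\end{equation}
The first inequality is the quadratic bound~\eqref{Eq:Quad} at $\ubm^\ast$, where $\nabla\varphi(\ubm^\ast) = \bm{0}$ and $\|\ubm^+ - \ubm^\ast\| \leq \varepsilon_k$. The last is~\eqref{Eq:Quad} at $\ubm$. Now put $\dbm \defn \ubm^+ - \ubm$. Expanding the squares in $\varphi$ and applying~\eqref{Eq:Quad} to $g$ in block $i$ gives
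\begin{equation}
\label{Eq:Majorize}
\varphi(\ubm^+) - \varphi(\ubm) = h(\xbm^k) - h(\xbm^{k-1}) + \nabla_i g(\xbm^{k-1})^{\Tsf}\dbm + \frac{\|\dbm\|^2}{2\gamma} \geq f(\xbm^k) - f(\xbm^{k-1}) + \frac{\mu}{2}\|\dbm\|^2 .
\end{equation}
Since $\|\dbm\| = \|\xbm^k - \xbm^{k-1}\|$, inequalities~\eqref{Eq:Compare} and~\eqref{Eq:Majorize} together give~\eqref{Eq:Key}.
\end{proof}

\begin{remark}[Constants; not needed for the theorems]
A constant $C_1$ free of $\Mmax$ comes from the residual estimate used in~\cite{Bolte2014,Gan2023,XuLiTang2026b}. In the proof above, $\rbm_k \defn \nabla\varphi(\ubm^+)$ has norm at most $\lambda\varepsilon_k$. Under the sequential rule, for $k \in K_j$ and $i = i_k$,
\begin{equation*}
\nabla_i f(\xbm^{jb}) = \rbm_k - \tfrac{1}{\gamma}(\xbm_i^k - \xbm_i^{k-1}) + \nabla_i g(\xbm^{jb}) - \nabla_i g(\xbm^{k-1}).
\end{equation*}
Stacking the blocks gives $\|\nabla f(\xbm^{jb})\|^2 \leq 2\sum_{k \in K_j}\big(\lambda^2\varepsilon_k^2 + (1/\gamma + \sqrt{b}L)^2\|\xbm^k - \xbm^{k-1}\|^2\big)$. By~\eqref{Eq:Sum}, one may thus take $C_1 = 4(1/\gamma + \sqrt{b}L)^2/\mu$ and $C_2 = b\lambda(2\lambda + C_1/2)$. The value of $C_1$ in~\cite{Gan2023} is $4(1/\gamma + bL)^2/\mu$.
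\end{remark}

\section{Background material}
\label{Sec:Background}

\subsection{The quadratic upper bound}

If $\psi : \R^m \to \R$ has a $\beta$-Lipschitz gradient, then integrating $\nabla\psi$ along the segment from $\ubm$ to $\vbm$ gives the standard bound~\cite[Lemma~1.2.3]{Nesterov2004}
\begin{equation}
\label{Eq:Quad}
\psi(\vbm) \leq \psi(\ubm) + \nabla\psi(\ubm)^{\Tsf}(\vbm - \ubm) + \frac{\beta}{2}\|\vbm - \ubm\|^2 .
\end{equation}

\subsection{MMSE denoising through Jensen's inequality}

Part (a) of the next lemma is due to Gribonval~\cite{Gribonval2011}. We prove it directly.

\begin{lemma}
\label{Lem:MMSE}
Let Assumption~\ref{As:Prior} hold.
\begin{itemize}
\item[(a)] The map $\Dsf_{\sigma_i}^\ast$ is injective, and $\Dsf_{\sigma_i}^\ast(\zbm)$ minimizes $h_i + \frac{1}{2\gamma}\|\cdot - \zbm\|^2$ over $\R^{n_i}$ for every $\zbm$.
\item[(b)] If Assumption~\ref{As:Smooth} also holds, then $\Im(\Dsf_{\sigma_i}^\ast) = \R^{n_i}$.
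\end{itemize}
\end{lemma}

\begin{proof}
Write $\Dsf^\ast = \Dsf_{\sigma_i}^\ast$, $\sigma = \sigma_i$, and $p = p_{\zbm_i}$, and let $\phi$ be the density of the noise. Then $p(\wbm) = \int \phi(\wbm - \xbm)\,p_{\xbm_i}(d\xbm) > 0$, and $\Dsf^\ast(\wbm)$ is the mean of the posterior $\pi_{\wbm}(d\xbm) \defn \phi(\wbm - \xbm)\,p_{\xbm_i}(d\xbm)/p(\wbm)$. The functions $\phi(\vbm)$ and $\vbm\phi(\vbm)$ are bounded and continuous, so this mean exists and is continuous in $\wbm$ by bounded convergence.

(a) Fix $\wbm$ and $\zbm$. We have $\phi(\zbm - \xbm) = e^{\ell(\xbm)}\phi(\wbm - \xbm)$, where $\ell(\xbm) \defn (\|\xbm - \wbm\|^2 - \|\xbm - \zbm\|^2)/(2\sigma^2)$ is \emph{affine} in $\xbm$. Jensen's inequality gives
\begin{equation}
\label{Eq:Jensen}
h_\sigma(\wbm) - h_\sigma(\zbm) = \log\frac{p(\zbm)}{p(\wbm)} = \log\int e^{\ell}\,d\pi_{\wbm} \;\geq\; \int \ell\,d\pi_{\wbm} = \ell(\Dsf^\ast(\wbm)).
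\end{equation}
If $\wbm \neq \zbm$, the inequality is strict, since $\pi_{\wbm}$ has the same null sets as the prior and so is not concentrated on a level set of $\ell$. Exchanging $\wbm$ and $\zbm$ then gives $\ell(\Dsf^\ast(\wbm)) < h_\sigma(\wbm) - h_\sigma(\zbm) < \ell(\Dsf^\ast(\zbm))$, so $\Dsf^\ast$ is injective. With $\ubm = \Dsf^\ast(\wbm)$, definition~\eqref{Eq:Reg} turns~\eqref{Eq:Jensen} into
\begin{equation}
\label{Eq:Envelope}
\gamma h_i(\ubm) + \tfrac{1}{2}\|\ubm - \zbm\|^2 \;\geq\; \sigma^2 h_\sigma(\zbm).
\end{equation}
Equality holds for $\wbm = \zbm$, and the left side is $+\infty$ outside $\Im(\Dsf^\ast)$. Hence $\Dsf^\ast(\zbm)$ is a minimizer.

(b) The set $\Im(\Dsf^\ast) = \{h_i < \infty\}$ is open, because $h_i$ is differentiable at each of its points. To see that it is closed, let $\ubm_m = \Dsf^\ast(\wbm_m)$ converge to $\ubm$. By (a), $\wbm_m = \ubm_m + \gamma\nabla h_i(\ubm_m)$. This sequence is Cauchy since $\nabla h_i$ is Lipschitz, and its limit $\wbm$ satisfies $\Dsf^\ast(\wbm) = \ubm$ by continuity. A nonempty subset of $\R^{n_i}$ that is both open and closed is the whole space.
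\end{proof}

\end{document}
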